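# THE EXACT GAIN FROM A VARYING QUANTILE IN ONLINE KERNEL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel-based online quantile regression in which the quantile level changes with time. We assume that the conditional density is regular but may vanish to order $\xi-2>0$ at the target quantile, and that the quantile function is Hölder continuous in the level with respect to the kernel norm. For deterministic schedules with non-increasing step sizes, tuned to the sample size, we find the best exponent of the $L^\xi$ error in the worst case over such distributions and over bounded kernels. It is $1/(2\xi)$ for a constant level and $1/\max\{\xi+2,2\xi-2\}$ for a level varying in a fixed compact range. For $\xi\ge4$ no estimator has a better exponent. For $2<\xi\le4$ we also find the exact exponent when the level approaches the target in $k$ stages. It increases strictly with $k$.

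**Keywords:** quantile regression; varying quantile; online algorithm; reproducing kernel Hilbert space; lower bound

**2020 MR Subject Classification:** 62G08; 62L20

## 1 Introduction

Let $X$ be an input space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho_x$. For $0<\tau<1$, quantile regression estimates
$$f_{\rho,\tau}(x)=\inf\{y:\rho_x((-\infty,y])\ge\tau\}$$
from independent samples $\{(x_t,y_t)\}_{t=1}^T$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Wang and Yin [1] proposed to run stochastic gradient descent on a pinball loss whose level $\tau_t$ only tends to $\tau$.

**Definition 1** Given step sizes $\eta_t$, regularization parameters $\lambda_t$ and levels $\tau_t$, put $f_1=0$ and
$$f_{t+1}=(1-\lambda_t\eta_t)f_t-\eta_t(I_t-\tau_t)K_{x_t},\qquad I_t=\mathbf 1\{y_t<f_t(x_t)\}.\tag{1.1}$$

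To compare earlier results, suppose that $f_{\rho,\tau}\in\mathcal H_K$ and that the quantile is of type $\xi>2$ uniformly in $x$. The latter means that short intervals of length $z$ on either side of the quantile have mass at least $cz^{\xi-1}$. The bound stated in [1] for the $L^\xi_{\rho_X}$ error is then at best $T^{-1/(5\xi)}$. A related algorithm with a varying insensitive parameter was analyzed by Hu, Xiang and Zhou [2]. At a fixed level, the excess risk bound of Lin and Zhou [3] corresponds to the exponent $1/(2\xi)$. For the clipped batch estimator, the results of Steinwart and Christmann [4] give $1/(2\xi-2+2\varrho)$ when the eigenvalues of the kernel decay like $i^{-1/\varrho}$. This is again $1/(2\xi)$ in the capacity-independent limit $\varrho\to1$. The recent online analyses [5, 6] assume a density bounded away from zero near the quantile.

The bound in [1] does not depend on the sequence $\tau_t$, so it does not tell us whether varying the level is of any use. We show that it is, and determine by how much, on a class containing location-scale models. For $\xi=4$ the best exponent is $1/8$ with a constant level, $1/7$ with two stages, and $k/(6k+2)$ with $k$ stages. The limit $1/6$ is the exponent of a single unconditional sample quantile (see [7]), although we make no capacity assumption.

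A moving level appears in Joseph's scalar Robbins–Monro procedure [8], where it improves the finite-sample behavior at extreme levels. Drawing information from other levels is the idea of composite quantile regression [9], and hierarchies of exponents indexed by a number of stages are known for batched bandits [10]. Our upper bound uses linearization of the noise, as in [11], and the last-iterate argument of Shamir and Zhang [12]. No result of [1] is used.

## 2 Main Results and Error Analysis

Fix $0<\tau<1$ and $\xi>2$, and put $m=\xi-2$.

**Definition 2** For $B\ge1$, the class $\mathcal P_B$ consists of all pairs $(K,\rho)$, on any input space, with the following two properties. First, there is $s\in[0,1]$ such that, for every $x$, the conditional law of $z=y-f_{\rho,\tau}(x)$ has on $(-1,1)$ an absolutely continuous density $p_x$ with
$$B^{-1}(s+|z|)^m\le p_x(z)\le B(s+|z|)^m,\qquad |p_x'(z)|\le B(s+|z|)^{m-1}\ \text{ a.e.}\tag{2.1}$$
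Second,
$$\|f_{\rho,\tau}\|_K\le B,\qquad \|f_{\rho,u}-f_{\rho,\tau}\|_K\le B|u-\tau|^{1/(\xi-1)}\quad\text{for }|u-\tau|\le\frac1{\xi B}.\tag{2.2}$$

These conditions imply the noise and approximation hypotheses of [1] with $\varphi=\infty$, $r=\xi$ and $\gamma=1$. They are stronger than those hypotheses, but they require no moments of $y$. The Hölder bound in (2.2) already follows from (2.1) in the supremum norm, up to the constant; we ask for it in the kernel norm.

For example, let $y=g(x)+\tilde g(x)e$, where $g,\tilde g\in\mathcal H_K$ and $\inf\tilde g>0$. Let $e$ be independent of $x$, with $\tau$-quantile $0$ and a density obeying bounds of the form (2.1) on bounded intervals. Then $(K,\rho)\in\mathcal P_B$ for some $B$. The bimodal density $z^2\exp(-z^2/2)/\sqrt{2\pi}$ is such a case, with $\tau=1/2$ and $\xi=4$.

**Definition 3** A *schedule* is a deterministic sequence $(\eta_t,\lambda_t,\tau_t)_{t=1}^T$ with
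$$1\ge\eta_1\ge\dots\ge\eta_T>0,\qquad 0\le\lambda_t\eta_t\le1,\qquad \frac\tau2\le\tau_t\le\frac{1+\tau}2 .$$
It is a *$k$-stage schedule* if $|\tau_t-\tau|$ is non-increasing and $\tau_t$ changes at most $k-1$ times. The parameters $\eta_t,\lambda_t$ may vary within a stage. Let
$$R_k(T)=\inf_{k\text{-stage schedules}}\ \sup_{(K,\rho)\in\mathcal P_B}\mathbb E\|f_{T+1}-f_{\rho,\tau}\|_{L^\xi_{\rho_X}},$$
and let $R_\infty(T)$ be the same infimum over all schedules.

For $\theta>0$ put
$$\kappa_k(\theta)=1+\theta+\dots+\theta^{k-1},\qquad \Lambda_k(\theta)=\frac1{2\xi-2+2/\kappa_k(\theta)}.$$

**Theorem 1** Let $\theta=\min\{m/2,\xi/4\}$. For every fixed $k$ and all large $T$,
$$R_k(T)\le C\,T^{-\Lambda_k(\theta)}\log^2T,$$
where $C$ depends only on $\tau,\xi,B,k$. The bound is attained by the schedule (3.2) below, which depends only on $\tau,\xi,k,T$.

**Theorem 2** There is $B_0=B_0(\tau,\xi)$ such that, for $B\ge B_0$, every fixed $k$, every $\varepsilon>0$ and all large $T$:

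(i) $R_k(T)\ge T^{-\Lambda_k(m/2)-\varepsilon}$;

(ii) $R_\infty(T)\ge T^{-1/(\xi+2)-\varepsilon}$;

(iii) every estimator based on $T$ samples has worst-case expected $L^\xi_{\rho_X}$ error at least $cT^{-1/(2\xi-2)}$ on $\mathcal P_B$, with $c=c(\tau,\xi)>0$.

All three bounds are proved with one fixed kernel, bounded outputs and noise independent of $x$.

For both values of $\theta$ above, $\Lambda_k(\theta)$ increases strictly from $\Lambda_1=1/(2\xi)$ to the limit $\Lambda_\infty=1/\max\{\xi+2,2\xi-2\}$. The two values of $\theta$ coincide for $\xi\le4$. This gives the following.

**Corollary 1** Let $B\ge B_0$. For every $\xi>2$,
$$R_1(T)=T^{-1/(2\xi)+o(1)},\qquad R_\infty(T)=T^{-\Lambda_\infty+o(1)},$$
and no fixed number of stages attains $\Lambda_\infty$. For $\xi\ge4$, $\Lambda_\infty$ is the minimax exponent on $\mathcal P_B$. For $2<\xi\le4$ and every $k$, $R_k(T)=T^{-\Lambda_k(m/2)+o(1)}$.

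The exponents come from two constraints on a schedule with final error $h$. At the level $\tau+a^{\xi-1}$ the density may be as small as $a^m$, so the steps must be at most about $h^2a^m$ to keep the noise below $h$. After this level is left, the remaining steps must add up to about $a^2h^{-\xi}$ to remove its bias at rarely sampled inputs. Thus a distant level permits large steps, and the later stages must correct the bias it leaves.

The optimal schedules use the horizon $T$, and the lower bounds are not asserted for every individual kernel. For $\xi>4$ and $1<k<\infty$, our upper and lower exponents do not coincide.

## 3 Proof of Main Theorems

Throughout, $T$ is large and $\ell=\log T$. Positive constants $c,C$ do not depend on $T$, on the schedule or on the member of $\mathcal P_B$. We write $u\asymp v$ for $cv\le u\le Cv$, and $u\preceq v$ for $u\le C\ell^Cv$.

### 3.1 The upper bound

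Put $q=2\theta=\min\{m,\xi/2\}$, $\kappa_j=\kappa_j(\theta)$, $\kappa_0=0$ and $h=T^{-\Lambda_k(\theta)}$. The numbers $a_j=h^{1-\kappa_{k-j}/\kappa_k}$ decrease from $a_0=1$ to $a_k=h$, and $a_1\to0$ as $T\to\infty$. Since $\kappa_{i+1}=1+\theta\kappa_i$,
$$a_{j-1}^2=Th^{2\xi-q}a_j^q.\tag{3.1}$$
Divide $\{1,\dots,T\}$ into $k$ consecutive stages of length at least $T/(2k)$. In stage $j$ take
$$\tau_t=\tau+a_j^{\xi-1},\qquad \eta_t=\ell^{-4}h^{\xi-q}a_j^q,\qquad\lambda_t=0.\tag{3.2}$$
By (3.1), the steps of stage $j$ add up to $S_j\asymp\ell^{-4}a_{j-1}^2h^{-\xi}$.

Let $g_j$ be the quantile function at the level of stage $j$, and let $g_0=0$. By (2.2), $\|g_j-g_{j-1}\|_K\le Ca_{j-1}$. Put $b_j=s+a_j$ and $\nu_j^2=h^{\xi-q}b_j^{q-m}$. Then $\nu_j$ is non-decreasing in $j$, and for $t$ in stage $j$,
$$\nu_j\le h\le b_j,\qquad \nu_j^4b_j^{m-2}\le h^\xi,\qquad \eta_t\nu_j^2b_j^{2m}\le Ch^\xi.\tag{3.3}$$
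For given $j$ and $x$, which we suppress, define
$$\psi(z)=\rho_x(y<g_j(x)+z)-\tau-a_j^{\xi-1},\qquad w=\psi'(0),\qquad\Phi(z)=\int_0^z\psi .$$
For $N\in\mathbb R$ let $\Phi_N(z)=\Phi(z+N)-\Phi(N)-wNz$. This is a convex function of $z$.

**Lemma 1** Write $b=b_j$ and $\nu=\nu_j$. Then $w\asymp b^m$ and $\Phi(z)\asymp\min\{z^2(b+|z|)^m,|z|\}$. If $|N|\le\nu/\ell$, then for all $z$,
$$|\Phi_N(z)-\Phi(z)|\le C\ell^{-1}\Phi(z)+Ch^\xi,\qquad \Phi_N'(z)^2\le C\Phi(z)+C\nu^2b^{2m}.\tag{3.4}$$

**Proof** By (2.1), $z_0=g_j(x)-f_{\rho,\tau}(x)$ satisfies $z_0(s+z_0)^m\asymp a_j^{m+1}$. Hence $z_0\le Ca_j\le1/4$ and $s+z_0\asymp b$, which gives $w\asymp b^m$. Integrating (2.1) for $|z|\le1/2$, and using monotonicity beyond, we get
$$|\psi(z)|\asymp\min\{|z|(b+|z|)^m,1\}.$$
This gives the order of $\Phi$. It also gives $\psi^2\le C\Phi$ and $|\psi(z+N)|\le C|\psi(z)|+C|N|b^m$. The second bound in (3.4) follows, as $\Phi_N'(z)=\psi(z+N)-wN$.

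For $|v|\le1/2$ we have $|\psi'(v)-w|\le C|v|(b+|v|)^{m-1}$. To see this, use the bound on $p_x'$ if $|v|\le(s+z_0)/2$, and the upper bound on $p_x$ otherwise. So for $|z|\le1/4$,
$$|\Phi_N(z)-\Phi(z)|=\Big|\int_0^z\!\!\int_0^N(\psi'(u+v)-w)\,dv\,du\Big|\le C|Nz|(|z|+|N|)(b+|z|)^{m-1}.$$
If $|z|\ge|N|$, this is at most $C\Phi(z)/\ell$. If $|z|<|N|$, it is at most
$$CN^2|z|b^{m-1}\le C\ell^{-2}(z^2b^m+\nu^4b^{m-2}),$$
and (3.3) applies. For $|z|>1/4$, we use that $\Phi$ is 1-Lipschitz to get $|\Phi_N(z)-\Phi(z)|\le C|Nz|\le C\Phi(z)/\ell$. ∎

Let $L_K\phi=\int\phi(x)K_x\,d\rho_X$. For $t$ in stage $j$, define the martingale difference
$$M_t=L_K[\psi(f_t-g_j)]-(I_t-\tau_t)K_{x_t}$$
and the deterministic positive operator $H_tv=L_K(wv)$ on $\mathcal H_K$. We collect the noise of all stages in one process,
$$N_1=0,\qquad N_{t+1}=N_t-\eta_tH_tN_t+\eta_tM_t .$$

**Lemma 2** If $t$ lies in one of the first $j$ stages, then for every $x$,
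$$\mathbb P\{|N_{t+1}(x)|>\nu_j/\ell\}\le2\exp(-c\ell^2).$$

**Proof** Let $v_t=K_x$ and $v_{i-1}=v_i-\eta_iH_iv_i$. These vectors are deterministic, and $N_{t+1}(x)=\sum_{i\le t}\eta_i\langle M_i,v_i\rangle_K$. Since $\eta_i\|H_i\|\le1$,
$$\eta_i\langle v_i,H_iv_i\rangle_K\le\|v_i\|_K^2-\|v_{i-1}\|_K^2 .$$
If $i$ lies in stage $j'\le j$, then $\eta_ib_{j'}^{-m}\le\ell^{-4}\nu_j^2$. Hence the conditional variance of the $i$th term is at most
$$\eta_i^2\int v_i^2\,d\rho_X\le C\ell^{-4}\nu_j^2\big(\|v_i\|_K^2-\|v_{i-1}\|_K^2\big).$$
These variances add up to at most $C\ell^{-4}\nu_j^2$, and each term is bounded by $2\eta_i\le C\ell^{-4}\nu_j^2$. By Freedman's inequality [13], a martingale with increments bounded by $\beta$ and total conditional variance at most $V$ exceeds $u$ in absolute value with probability at most $2\exp\{-u^2/(2V+2\beta u)\}$. Take $u=\nu_j/\ell$. ∎

**Proof of Theorem 1** Fix a stage $j$, with times $t_0,\dots,t_1$ and step size $\eta$. Put $r_t=f_t-N_t-g_j$ for $t_0\le t\le t_1+1$. Then
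$$r_{t+1}=r_t-\eta L_K[\Phi_{N_t}'(r_t)],$$
and we use this formula to define an auxiliary $r_{t_1+2}$ as well. Let $\mathcal E_j(r)=\mathbb E\int\Phi(r)\,d\rho_X$.

Suppose $v\in\mathcal H_K$ is random with $\|v\|_K\le CT$. Expand the square and use the convexity of $\Phi_N$, the bound $\|L_K\phi\|_K^2\le\int\phi^2d\rho_X$, (3.3) and (3.4). With $\delta=C/\ell$, we obtain for $t_0\le t\le t_1+1$
$$\mathbb E\|r_{t+1}-v\|_K^2\le\mathbb E\|r_t-v\|_K^2-2\eta\big[(1-\delta)\mathcal E_j(r_t)-(1+\delta)\mathcal E_j(v)-Ch^\xi\big].\tag{3.5}$$
Here the points with $|N_t(x)|>\nu_j/\ell$ contribute at most $CT^2\exp(-c\ell^2)\le h^\xi$ to the bracket. This follows from Lemma 2 and Fubini's theorem, because $\|r_t\|_K,\|N_t\|_K\le CT$.

Let $A_i$ be the average of the last $i$ of the numbers $\mathcal E_j(r_{t_0}),\dots,\mathcal E_j(r_{t_1+1})$, and let $\bar A$ be the average of all of them. Sum (3.5) over the last $i\ge2$ indices, with $v$ equal to the iterate at the first of these indices. Since $\mathcal E_j(v)=iA_i-(i-1)A_{i-1}$, we get
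$$A_{i-1}\le\Big(1+\frac{2\delta}{i-1}\Big)A_i+\frac{Ch^\xi}{i-1}.$$
As $\delta\ell\le C$, the last iterate $r^{(j)}=r_{t_1+1}$ satisfies $\mathcal E_j(r^{(j)})\le C(\bar A+\ell h^\xi)$.

Next take $v=r^{(j-1)}$ in (3.5), where $r^{(0)}=0$. Then $r_{t_0}-v=g_{j-1}-g_j$, and summation gives
$$\bar A\le C\big(\mathcal E_j(r^{(j-1)})+a_{j-1}^2/S_j+h^\xi\big).$$
For $j\ge2$, Lemma 1 gives $\mathcal E_j\le C\mathcal E_{j-1}$, since $b_j\le b_{j-1}$. By induction, $\mathcal E_j(r^{(j)})\le C\ell^4h^\xi$ for all $j\le k$. The same summation, stopped at $t_1$, gives
$$\mathbb E\|r^{(j)}-r^{(j-1)}\|_K^2\le Ca_{j-1}^2+CS_j\ell^4h^\xi\le C.$$
Thus $\mathbb E\|r^{(k)}\|_K\le C$. Since $|z|^\xi\le C(1+|z|)^{\xi-1}\Phi(z)$, Hölder's inequality yields
$$\mathbb E\|r^{(k)}\|_{L^\xi_{\rho_X}}\le C\big(1+\mathbb E\|r^{(k)}\|_K\big)^{1-1/\xi}\mathcal E_k(r^{(k)})^{1/\xi}\le C\ell^2h .$$
Finally, $f_{T+1}-f_{\rho,\tau}=r^{(k)}+N_{T+1}+(g_k-f_{\rho,\tau})$. The last two terms have expected $L^\xi_{\rho_X}$ norm at most $Ch$, by Lemma 2 and (2.2). ∎

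### 3.2 The lower bounds

Let $X=\{*,0,1,2,\dots\}$ be discrete. For integers $i,i'\ge0$ put
$$K(*,*)=1,\qquad K(*,i)=0,\qquad K(i,i')=\tfrac12\big(1+\mathbf 1\{i=i'\ge1\}\big).$$
Then
$$\|f\|_K^2=f(*)^2+2f(0)^2+2\sum_{i\ge1}(f(i)-f(0))^2,$$
so $\mathcal H_K$ contains the constants.

Fix a noise variable $e$ supported on $[-2,2]$ with $\tau$-quantile $0$. Let its density be a small multiple of $|z|^m$ on $[-1,1]$ and a positive constant on each of the two remaining intervals. Put $\Psi(z)=\mathbb P(e<z)-\tau$ and $V(z)=\min\{|z|^\xi,|z|\}$. If $\alpha$ is the quantile of $e$ at a level $u\in[\tau/2,(1+\tau)/2]$, then $|\alpha|\asymp|u-\tau|^{1/(\xi-1)}$. Moreover, for all $z,z'$,
$$z(\Psi(\alpha+z)-\Psi(\alpha))\ge cV(z),\qquad |\Psi(z)-\Psi(z')|\le C|z-z'|\min\{1,|z|+|z'|\}^m.\tag{3.6}$$

We use the models $y=g(x)+e$, where $|g(*)|\le2$ and $g=0$ elsewhere. For any $\rho_X$ they belong to $\mathcal P_B$, with $s=0$, once $B\ge B_0$.

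In Lemmas 3–5 we fix $0<\varepsilon<\Lambda\le1/(2\xi-2)$, on which constants may depend. **We assume that the schedule has expected error at most $h=T^{-\Lambda}$ on all these models.** Put $S(t)=\sum_{i=t}^T\eta_i$, and let $t_*\le T+1$ be the least $t$ with $\prod_{i=t}^T(1-\lambda_i\eta_i)\ge1/16$.

We shall use an elementary fact. Let $\phi$ be positive and non-decreasing, and let $\beta_t\ge0$. If a finite sequence $W_t$ stays in $[W',W'']$ and satisfies $W_{t+1}\le W_t-\beta_t\phi(W_t)$, then
$$\sum_t\beta_t\le\int_{W'}^{W''}\frac{du}{\phi(u)}.\tag{3.7}$$

**Lemma 3** We have $S(t_*)\ge ch^{-\xi}$.

**Proof** Give mass $\pi=(2h)^\xi$ to $*$ and the rest to $0$, and let $g(*)=1$. Outside the range of the outputs, the gradient step moves $f_t(*)$ towards that range, so $|f_t(*)|\le4$ for all $t$. By the minimality of $t_*$,
$$\mathbb E|f_{T+1}(*)|\le\tfrac14+\pi(S(t_*)+1).$$
Hence $h\ge2h\{\frac34-\pi(S(t_*)+1)\}$, which proves the claim. ∎

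The next lemma shows that the noise made by large steps cannot be removed afterwards.

**Lemma 4** Let $t_0\ge t_*$, $S(t_0)\ge h^{-m}$ and $hT^\varepsilon\le A\le1$. Suppose $|\tau_t-\tau|\le A^{\xi-1}$ for $t\ge t_0$. Then there is $t'\ge t_0$ with $S(t')\ge cS(t_0)$ and $\eta_{t'}\preceq h^2A^m$. In particular, $S(t_0)\preceq Th^2A^m$.

**Proof** For $0<u\le S(t_0)$, let $t(u)$ be the largest $t$ with $S(t)\ge u$. With a small constant $c_0\le1/2$ to be chosen, put
$$S_r=(c_0/2)^rS(t_0),\qquad \mu_r=\eta_{t(S_r)}.$$
We shall bound $\mu_{r+1}$ in terms of $\mu_r$, for a bounded number of indices $r$.

Let $Z_0=\max\{A,\mu_r^{1/\xi}\}$. Put $Z=1$ if $r=0$ or $Z_0^m>\ell^{-3}$, and $Z=Z_0$ otherwise. Let $\pi=\min\{\tau,1-\tau\}/4$ and $n=\lceil S_rZ^m\rceil+1$. Take $g=0$, give mass $\sigma=\pi/n$ to each of $1,\dots,n$, and give the rest to $0$. Since $S_rZ^m\ge1$, we have $\sigma S_rZ^m\asymp1$.

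Put $J=[t(c_0S_r),T]$ and $D_t=f_t(1)-f_t(2)$. By (1.1) and (3.6),
$$D_{t+1}=(1-\lambda_t\eta_t-\gamma_t)D_t+\zeta_t,\qquad 0\le\gamma_t\le C\sigma\eta_t\min\{1,|f_t(1)|+|f_t(2)|\}^m.$$
Here $\gamma_t$ is predictable, and $\zeta_t$ is the conditionally centered version of
$$-\tfrac12\eta_t(I_t-\tau_t)(\mathbf 1\{x_t=1\}-\mathbf 1\{x_t=2\}).$$
Thus $|\zeta_t|\le\eta_t$, and its conditional variance is $\asymp\sigma\eta_t^2$. Let $\Gamma=\sum_{t\in J}\gamma_t$. The constants in Steps 1 and 2 do not depend on $c_0$ or $r$.

*Step 1: $\Gamma$ is small.* If $Z=1$, then $\Gamma\le Cc_0$ surely. We show that $\mathbb E\Gamma\le Cc_0^{2/\xi}$ when $Z<1$, in which case $Z^m\le\ell^{-3}$.

First we bound the iterates. We have
$$f_{t+1}(0)=(1-\lambda_t\eta_t)f_t(0)-\tfrac12\eta_t(I_t-\tau_t).$$
If $f_t(0)>2$, the conditional mean of $I_t-\tau_t$ is at least $1-\pi-\tau_t\ge\pi$, so $\exp(\pi f_t(0))$ does not increase in conditional mean. Otherwise $f_{t+1}(0)\le3$. The same reasoning applies to $-f_t(0)$, and therefore $\mathbb E\exp(\pi|f_t(0)|)\le Ct$. The difference $f_t(i)-f_t(0)$ cannot grow in absolute value while it exceeds $|f_t(0)|+2$. Hence
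$$\mathbb P\Big\{\max_{t,x}|f_t(x)|>C\ell\Big\}\le T^{-10},$$
while $|f_t(x)|\le T$ always.

Put $W_t=\sigma\mathbb E\|f_t\|_K^2$ and $U_t=\mathbb E\int V(f_t)\,d\rho_X$. The formula for the norm gives $W_t\le C\mathbb E\int f_t^2d\rho_X$. Consequently
$$W_t\le C\ell^2,\qquad W_t\le C\big(U_t^{2/\xi}+\ell U_t+T^{-8}\big).\tag{3.8}$$
For $t\ge t(S_r)$ we have $\eta_t\le Z^\xi$ and $1-\lambda_t\eta_t\ge1/16$. By (3.6) and Young's inequality, we also have $z(\Psi(z)+\tau-\tau_t)\ge cV(z)-CZ^\xi$. Expanding $\|f_{t+1}\|_K^2$ gives
$$W_{t+1}\le W_t-\sigma\eta_t(cU_t-CZ^\xi).\tag{3.9}$$
If $W_t\ge C_1Z^2$ with $C_1$ large, then (3.8) and (3.9) imply
$$W_{t+1}\le W_t-c\sigma\eta_t\min\{W_t^{\xi/2},W_t/\ell\}.$$
If $W_t\ge C_1Z^2$ held throughout $[t(S_r),t(S_r/2)]$, then (3.7) would give
$$cZ^{-m}\le CC_1^{-m/2}Z^{-m}+C\ell^2 .$$
This is false for large $C_1$, because $Z^{-m}\ge\ell^3$. So $W_t<C_1Z^2$ at some time in that interval. Summing (3.9) from that time to $T$ gives $\sigma\sum_J\eta_tU_t\le CZ^2$. By symmetry, $\mathbb EV(f_t(i))\le U_t/\pi$ for $i=1,2$. Hölder's inequality now gives
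$$\mathbb E\Gamma\le C(c_0\sigma S_r)^{2/\xi}Z^{2m/\xi}\le Cc_0^{2/\xi}.$$

*Step 2: the noise survives.* Let $Q^2=\sigma\sum_J\eta_t^2$. On $J$, replace $\gamma_t$ by $0$ from the first time its partial sum exceeds $1/32$, and keep the same $\zeta_t$. The new coefficients $\tilde\gamma_t$ are predictable, and the resulting process $\tilde D_t$ equals $D_t$ on the event $\Gamma\le1/32$. The predictable products
$$G_t=\prod_{i\in J,\ i\le t}(1-\lambda_i\eta_i-\tilde\gamma_i)^{-1}$$
lie in $[1,32]$. If $d$ is the value of $D_t$ at the start of $J$, then
$$G_T\tilde D_{T+1}=d+\sum_{t\in J}G_t\zeta_t .$$

Condition on the samples before $J$. The second moment of the right side is at least $c(d^2+Q^2)$. By the Burkholder–Rosenthal inequality [14], the fourth moment of a martingale is at most a constant times the expected square of its total conditional variance plus the sum of the fourth moments of its increments. So the fourth moment of the right side is at most $C(d^2+Q^2)^2+CQ^2\mu_r^2$. The Paley–Zygmund inequality gives
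$$\mathbb P\{|D_{T+1}|\ge cQ\}\ge c_1\min\{1,Q^2/\mu_r^2\}-\mathbb P\{\Gamma>1/32\}.\tag{3.10}$$
By Step 1, we can fix $c_0$ so that the last probability is at most $c_1/2$, and is zero when $Z=1$.

*Step 3: iteration.* By symmetry, the expected error is at least $\frac\pi2\mathbb E|D_{T+1}|$, so $\mathbb E|D_{T+1}|\le Ch$. Since the steps are non-increasing,
$$Q^2\ge\sigma\mu_{r+1}c_0S_r/2\ge c\mu_{r+1}Z^{-m}.$$
For $r=0$, (3.10) gives $Q\min\{1,Q^2\}\le Ch$, and hence $\mu_1\le Ch^{2/3}$. For every $r$ it gives $Q\le\max\{\mu_r,Ch\}$, and hence
$$\mu_{r+1}\preceq\max\{\mu_r,h\}^2\max\{A,\mu_r^{1/\xi}\}^m .$$
Thus $\mu_2\le h$, and for $r\ge2$,
$$\mu_{r+1}/h^\xi\preceq\max\{(A/h)^m,\ (\mu_r/h^\xi)^{m/\xi}\}.$$
Since $m/\xi<1$ and $A/h\ge T^\varepsilon$, a bounded number of iterations gives $\mu_r\preceq h^2A^m$. Take $t'=t(S_r)$. The last assertion follows from $S(t')\le T\eta_{t'}$. ∎

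The last lemma gives the cost of leaving a level.

**Lemma 5** Let $t_*\le t_0<t_1\le T+1$, and let $\tau_t=u$ on $[t_0,t_1)$. Suppose that $a=|u-\tau|^{1/(\xi-1)}\ge hT^\varepsilon$ and that $|\tau_t-\tau|\le|u-\tau|$ for $t\ge t_1$. For each $c_2>0$ there is $c_3>0$ such that $S(t_0)\ge c_2a^2h^{-\xi}$ implies $S(t_1)\ge c_3a^2h^{-\xi}$.

**Proof** Lemma 4 with $A=a$ gives $t'\ge t_0$ with $S(t')\ge ca^2h^{-\xi}$ and $\eta_{t'}\le T^{-\varepsilon}a^\xi$. Let $L$ be a large constant, and suppose that $S(t_1)<L^{-2}a^2h^{-\xi}$.

Give mass $\pi=L(h/a)^\xi$ to $*$ and the rest to $0$. Then
$$\pi(S(t')-S(t_1))\ge cLa^{-m},\qquad \pi S(t_1)\le a^{-m}/L .$$
Let $\alpha$ be the $u$-quantile of $e$, and put $g(*)=-\alpha$. At the point $*$, the $u$-quantile is now $0$ and the target is $-\alpha$. As in Lemma 3, $|f_t(*)|\le5$.

Let $W_t=\mathbb Ef_t(*)^2$. For $t'\le t<t_1$, (3.6) and Jensen's inequality give
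$$W_{t+1}\le W_t-\pi\eta_t(cW_t^{\xi/2}-\eta_t).$$
Put $W'=C_1L^{-2/m}a^2$. When $W_t\ge W'$, the last bracket is at least $cW_t^{\xi/2}/2$. By (3.7), if $C_1$ is large, independently of $L$, then $W_t$ falls below $W'$ by time $t_1$. From then until $t_1$, it can exceed $W'$ by at most one increment $\pi\eta_t^2\le W'$. So $W_{t_1}\le2W'$.

For $t\ge t_1$ and $|z|\le5$,
$$z(\Psi(\alpha+z)+\tau-\tau_t)\ge c|z|^\xi-2a^{\xi-1}|z|\ge-Ca^\xi .$$
Hence $W_{t+1}\le W_t+C\pi\eta_ta^\xi$, and
$$W_{T+1}\le C(L^{-2/m}+L^{-1})a^2\le\alpha^2/4$$
for large $L$. The expected error is then at least $\pi^{1/\xi}|\alpha|/2\ge cL^{1/\xi}h>h$, a contradiction. ∎

**Proof of Theorem 2** (i) Suppose the claim fails. Then for some $\Lambda$ with $\Lambda_k(m/2)<\Lambda\le1/(2\xi-2)$ and infinitely many $T$, a $k$-stage schedule has worst-case error at most $h=T^{-\Lambda}$. We apply the lemmas with an arbitrary $\varepsilon\in(0,\Lambda)$.

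Number the stages meeting $[t_*,T]$ from $1$. Let $t_j$ be the first time of stage $j$ in this interval, and put $a_j=|\tau_{t_j}-\tau|^{1/(\xi-1)}$ and $a_0=1$. By Lemmas 3 and 5,
$$S(t_j)\ge ca_{j-1}^2h^{-\xi}$$
up to and including the first index $j_*$ with $a_{j_*}<hT^\varepsilon$. Such an index $j_*\le k$ exists, since otherwise Lemma 5 would give $S(T+1)>0$.

Put $\omega_j=\max\{a_j/h,T^\varepsilon\}$ and $\Omega=T^{1/2}h^{\xi-1}\ge1$. For $1\le j\le j_*$, Lemma 4 gives $S(t_j)\preceq Th^2(h\omega_j)^m$. Comparing the two bounds on $S(t_j)$, we find
$$\omega_{j-1}\preceq\Omega\,\omega_j^{m/2}.$$
As $\omega_0=1/h$ and $\omega_{j_*}=T^\varepsilon$, it follows that
$$h^{-1}\preceq\Omega^{\kappa_k(m/2)}\,T^{\varepsilon\max\{1,m/2\}^k}.$$
Compare the powers of $T$ and let $\varepsilon\to0$. This gives $\Lambda\le\kappa_k(m/2)\{\frac12-(\xi-1)\Lambda\}$, that is, $\Lambda\le\Lambda_k(m/2)$. This is a contradiction.

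(ii) For $\xi\ge4$ the claim follows from (iii). For $\xi<4$, its failure would give, for infinitely many $T$, a schedule with worst-case error at most $h=T^{-\Lambda}$, where $1/(\xi+2)<\Lambda\le1/(2\xi-2)$. Lemma 3 and Lemma 4 with $A=1$ then give $h^{-\xi}\preceq Th^2$. So $\Lambda\le1/(\xi+2)$, a contradiction.

(iii) This is Le Cam's two-point argument. Let $h=c_4T^{-1/(2\xi-2)}$, and let $y$ be independent of $x$. Let $P_0$ have density $c(h+|y|)^m$ on $[-2,2]$, with $c$ small, and atoms at $\pm3$ chosen so that its $\tau$-quantile is $0$. Both atoms have mass bounded away from zero. Obtain $P_1$ by moving the mass $P_0([0,h])\asymp h^{\xi-1}$ from $-3$ to $3$. Its $\tau$-quantile is $h$.

Both models belong to $\mathcal P_B$ with $s=h$, because $h+|h+z|\asymp h+|z|$. Their $\chi^2$ divergence is at most $Ch^{2\xi-2}$. For small $c_4$, the total variation distance between the laws of the $T$ samples is therefore at most $1/2$. The targets are at distance $h$, so every estimator has expected error at least $h/4$ under one of the two models. ∎
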